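# Which Independence Structures Survive Consensus?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman proved that a unanimous opinion pool that works state by state cannot preserve every agreed-upon independence between variables unless it is a dictatorship. We determine all such pools that preserve any *one* given structure. Fix a nonempty list of conditional independence statements in a model with at least three finite-valued variables, and consider the positive distributions that satisfy it. If these are the distributions of a Markov network, the pools that preserve the list are exactly the logarithmic ones. Otherwise they are exactly the dictatorships. No continuity or measurability is assumed, and the classification extends to pools that use a different formula at each state. In particular, a single Bayesian network with a pair of unmarried parents forces a dictator. For agents with different Bayesian networks, we also determine every independence that a measurable, nondictatorial pool of this kind can guarantee.

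## 1 Introduction

Several engineers are asked to assess the safety of a plant. They agree on a Bayesian network in which pump failures and power cuts occur independently, and either can set off an alarm. They disagree about the numbers. Their manager wants one distribution that reflects more than one opinion and still fits the agreed network.

Pennock and Wellman [1999] give the manager reason for doubt. Building on Genest and Wagner [1987], they show that no unanimous, nondictatorial rule that combines probabilities state by state can preserve all commonly held independencies between variables. They also show that the logarithmic opinion pool (LogOP) preserves Markov networks.

Our manager, however, needs to preserve only one structure, and may design the rule to suit it. Which structures admit such a rule, and which rules do they admit? When the structure cannot be kept, how much of it can be saved?

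The first two questions are answered here for every structure that can be described by conditional independence. This covers Bayesian networks, chain graphs, ancestral graphs, and lists of statements that no graph represents. The third is answered for Bayesian networks.

Section 2 fixes terms and reviews earlier work. Section 3 shows that only a LogOP can preserve even one independence. Section 4 proves the main result (Proposition 3), which classifies the pools that preserve each structure. The impossibility theorem of Pennock and Wellman follows from the case of a single marginal independence. Section 5 shows that their consensus Markov network, for which they made no claim of minimality, is the smallest possible.

## 2 Background: Pools and Independence Structures

Section 2.1 concerns aggregation rules, and Section 2.2 the structures we ask them to preserve.

### 2.1 Opinion pools and their properties

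There are $n\ge2$ agents and $m\ge 3$ variables $A_v$, $v\in V$. Each variable has a finite range $\Omega_v$ with at least two values, one of which is called $0$. Write $\Omega_S=\prod_{v\in S}\Omega_v$ and $\Omega=\Omega_V$. Except in Corollary 2, all distributions are strictly positive.

A *pool* $f$ maps each *profile* $\mathbf P=(P_1,\dots,P_n)$ of distributions on $\Omega$ to a consensus distribution. The vector $\mathbf P(\omega)$ lies in $D=(0,1)^n$. Arithmetic and inequalities on such vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Property 1 (Unanimity (UNAM))** *$f(P,\dots,P)=P$ for all $P$.*

**Property 2 (Nondictatorship (ND))** *For no $i$ does $f(\mathbf P)=P_i$ hold at every profile.*

**Property 3 (Weak proportional dependence on states (WPDS))** *There are functions $g_\omega:D\to(0,\infty)$ such that $f(\mathbf P)(\omega)\propto g_\omega(\mathbf P(\omega))$.*

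The property PDS used by Pennock and Wellman is the case in which all the $g_\omega$ coincide. We call $f$ *measurable* if each $g_\omega$ is Lebesgue measurable in each argument separately.

UNAM gives $g_\omega(s\mathbf 1)/s=g_{\omega'}(t\mathbf 1)/t$ whenever $\omega\ne\omega'$ and $s+t<1$. Comparison with a small value at a third state shows that this ratio is constant. We therefore always rescale so that

$$g_\omega(t\mathbf 1)=t. \tag{1}$$

A *geometric mean* is a function $\chi:(0,\infty)^n\to(0,\infty)$ with $\chi(xy)=\chi(x)\chi(y)$ and $\chi(t\mathbf 1)=t$. Equivalently,

$$\chi(x)=\exp\sum_i L_i(\log x_i),$$

where the maps $L_i:\mathbb R\to\mathbb R$ are additive and sum to the identity. The measurable geometric means are $x^\alpha=\prod_i x_i^{\alpha_i}$, with real weights summing to one.

For $U\subseteq V$, a *LogOP with context $U$* is a pool

$$f(\mathbf P)(\omega)\propto\chi_{\omega_U}(\mathbf P(\omega)),$$

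with one geometric mean for each value of $\omega_U$. It is a *dictatorship with context $U$* if each of these means is a projection $x\mapsto x_i$. When no context is mentioned, it is empty.

Genest and Wagner [1987] showed that, on five or more states, a statewise pool that preserves independence between all pairs of events is dictatorial. Pennock and Wellman [1999, Proposition 1] reached that conclusion from UNAM, PDS, and preservation of independence between all pairs of binary variables.

### 2.2 Independence structures and graphical models

A *statement* $I\perp J\mid K$, for disjoint $I,J,K\subseteq V$ with $I,J$ nonempty, says that $A_I$ and $A_J$ are independent given $A_K$. For a list $\mathcal I$ of statements, $M(\mathcal I)$ is the set of distributions that satisfy them all. It contains the *product distributions*, under which all variables are mutually independent. A pool *preserves* $M$ if $f(M^n)\subseteq M$.

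By the usual rules of conditional independence, $I\perp J\mid K$ is equivalent to the *elementary* statements $u\perp v\mid K'$ with $u\in I$, $v\in J$ and $K\subseteq K'\subseteq(I\cup J\cup K)\setminus\{u,v\}$.

For an undirected graph $H$, the *Markov model* $M(H)$ is defined by the statements $u\perp v\mid V\setminus\{u,v\}$ for nonadjacent $u,v$. By the Hammersley–Clifford theorem, $P\in M(H)$ if and only if $P$ factors over the cliques of $H$. In that case $I\perp J\mid K$ holds whenever $K$ separates $I$ from $J$ [Lauritzen, 1996].

A statement is *saturated* if $I\cup J\cup K=V$. It then says that $\log P$ is a function of $\omega_{I\cup K}$ plus a function of $\omega_{J\cup K}$. Hence the Markov models are exactly the models definable by saturated statements.

For a directed acyclic graph (DAG) $G$, the model $M(G)$ consists of the Bayesian networks on $G$. It is defined by the statements that each node is independent of its other predecessors, in a topological order, given its parents. An *immorality* is a pair of nonadjacent nodes with a common child. The *moral graph* joins all such pairs and drops directions. If $G$ has no immorality, $M(G)$ is the Markov model of its moral graph [Lauritzen, 1996].

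Two later results are close to ours. Matúš [2012] proved that if $M(\mathcal I)$ is closed under all geometric mixtures, then it is a Markov model. Pennock and Xia [2011] proved that $M(G)$ is closed under reweighting of single variables exactly when $G$ has no immorality. Both take the multiplicative form of the operation as given, whereas we derive it. Work on fusing the graphs themselves [Matzkevich and Abramson, 1992; Peña, 2011] leaves the choice of pool open.

## 3 Preserving One Independence: Examples and Rigidity

### 3.1 Examples

Three examples mark the limits of what can be proved.

**Example 1 (Two variables)** With only two binary variables, the function

$$g(x)=\sqrt{x_1x_2}\,\exp[x_1(1-x_1)-x_2(1-x_2)]$$

defines a unanimous pool that preserves their independence [Sundberg and Wagner, 1987]. It is not a LogOP. This is why we require $m\ge3$. □

**Example 2 (Contexts)** Let the consensus be proportional to $P_1(\omega)$ when $\omega_3=0$, and to $P_2(\omega)$ otherwise. This pool satisfies UNAM, WPDS and ND, and it preserves every statement that conditions on $A_3$. A classification under WPDS must therefore allow contexts. □

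**Example 3 (Dropping WPDS)** Fix a topological order of $G$, and average the agents' conditional distributions of each node given its predecessors. This pool satisfies UNAM and ND and preserves $M(G)$. Some restriction such as WPDS is therefore needed. □

### 3.2 Two lemmas

A marginal probability of the consensus is a sum of values of unknown functions. The first lemma lets us analyze such sums without regularity assumptions.

**Lemma 1** *Let $C$ be finite with $|C|\ge2$, and let $Y=\{y\in D^C:\sum_c y_c\in D\}$. Let $\Phi(y)=\sum_c h_c(y_c)$ with $h_c:D\to(0,\infty)$, and assume that $\Phi(ty^*)\to0$ as $t\downarrow0$ for some $y^*\in Y$. Let $\Lambda$ be a linearly independent subset of a real vector space. Suppose that*

$$\Phi(y)\lambda_y=\sum_c F_c(y_c)\qquad(y\in Y)$$

*for some $\lambda_y\in\Lambda$ and some vector-valued functions $F_c$. Then $\lambda_y$ does not depend on $y$.*

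**Proof.** Any two points of $Y$ are joined, through their coordinatewise minimum, by changes of one component $y_c$ at a time. So suppose that $y$ and $\tilde y$ differ only in component $c$, and that $\lambda_y\ne\lambda_{\tilde y}$. In both points, replace every other component $c'$ by $ty^*_{c'}$. For small $t$ this gives points $y^t,\tilde y^t\in Y$ with

$$\Phi(y^t)\lambda_{y^t}-\Phi(\tilde y^t)\lambda_{\tilde y^t}=F_c(y_c)-F_c(\tilde y_c)=\Phi(y)\lambda_y-\Phi(\tilde y)\lambda_{\tilde y}.$$

The right side has exactly one positive and one negative coefficient, so linear independence forces $\Phi(y^t)=\Phi(y)$. But $\Phi(y^t)\to h_c(y_c)<\Phi(y)$. □

The second lemma treats an equation of a kind studied by Kannappan and Ng [1980] and Sundberg and Wagner [1987]. We include a proof for completeness. Its smoothing step is standard [Járai, 1986].

**Lemma 2** *Write $p_0=p$, $p_1=1-p$, $q_0=q$ and $q_1=1-q$. Suppose that measurable functions $h_{ab}:(0,1)\to\mathbb R$ satisfy $\sum_{a,b\in\{0,1\}}h_{ab}(p_aq_b)=0$ for all $p,q\in(0,1)$. Then each $h_{ab}(x)$ is a multiple of $\log x$ plus a polynomial of degree at most two.*

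**Proof.** The four functions play symmetric roles. Putting $x=pq$ gives

$$-h_{00}(x)=h_{01}(p-x)+h_{10}(x/p-x)+h_{11}\big((1-p)(1-x/p)\big).$$

Let $x$ be near $x_0$, and let $p$ range over a compact interval in $(\sqrt{x_0},1)$. The three arguments on the right have $p$-derivatives bounded away from zero. The measure of $\{|h_{ab}|>B\}$ tends to zero as $B\to\infty$. So, for one large $B$ and every such $x$, some $p$ makes all three terms at most $B$ in absolute value. Thus all four functions are locally bounded.

Now integrate against a smooth bump function of $p$, and change variables in each term. The dependence on $x$ passes to smooth kernels, so all four functions are smooth.

Put $\phi_{ab}(x)=xh'_{ab}(x)$ and $S(p,q)=\sum\phi_{ab}(p_aq_b)$. Differentiating the equation in $p$ and in $q$ gives

$$\phi_{00}+\phi_{01}=pS,\qquad \phi_{00}+\phi_{10}=qS.$$

The first identity yields $\phi_{00}'-\phi_{01}'=S_q$ and $q\phi_{00}'+(1-q)\phi_{01}'=S+pS_p$. Treating the second in the same way, we obtain

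$$\phi_{00}'=S+pS_p+(1-q)S_q=S+qS_q+(1-p)S_p.$$

Hence $(2p-1)S_p=(2q-1)S_q$. Where $p\ne q$, the quantities $x=pq$ and $\mu=(2p-1)(2q-1)$ are local coordinates, and this identity says that locally $S=s(\mu)$. Then

$$\phi_{00}'(x)=s(\mu)+(4x-\mu-1)s'(\mu),$$

which is affine in $x$. Every $x\in(0,1)$ is a product $pq$ with $p\ne q$. So $\phi_{00}$ is a polynomial of degree at most two, and the claim follows. □

### 3.3 One independence forces the LogOP

Call $u\perp v\mid K$ *thin* if $K$ is empty and both $A_u$ and $A_v$ are binary. Because of Example 1, thin statements need extra care.

**Proposition 1** *Let $f$ satisfy UNAM and WPDS. Suppose that $\sigma=(u\perp v\mid K)$ holds in the consensus whenever all agents hold product distributions. Assume at least one of the following:*

*(i) $\sigma$ is not thin;*

*(ii) $f$ is measurable;*

*(iii) $\sigma$ holds in the consensus whenever every agent regards the variables as pairwise independent;*

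*(iv) every $g_\omega$ is a geometric mean.*

*Then every $g_\omega$ is a geometric mean, and this mean depends only on $\omega_K$.*

**Proof.** Fix $k\in\Omega_K$, and let $R=V\setminus(K\cup\{u,v\})$. For a profile $\pi$ of product distributions on $\Omega_R$, and for $a\in\Omega_u$ and $b\in\Omega_v$, put

$$T^\pi_{ab}(x)=\sum_{w\in\Omega_R}g_{abkw}\big(x\,\pi(w)\big)\qquad(x\in D).$$

If $R$ is empty, this is $g_{abk}(x)$. Let $\kappa$, $p_a$ and $q_b$ be the vectors of the agents' probabilities for $k$, $a$ and $b$. The hypothesis says that

$$T^\pi_{ab}(\kappa p_aq_b)\,T^\pi_{a'b'}(\kappa p_{a'}q_{b'})=T^\pi_{ab'}(\kappa p_aq_{b'})\,T^\pi_{a'b}(\kappa p_{a'}q_b). \tag{2}$$

We will vary $\pi$ one variable at a time. For $z\in R$, write $\pi=(r,\pi')$, where $r$ is the profile of marginals of $A_z$. With $a$, $b$ and $\pi'$ fixed, take $C=\Omega_z$ and set

$$h_c(x)=\sum_{w'}g_{abkcw'}\big(x\,\pi'(w')\big),\qquad \Phi_{ab}(y)=\sum_c h_c(y_c).$$

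Every $y\in Y$ has the form $xr$ with $x=\sum_c y_c$, and $\Phi_{ab}(xr)=T_{ab}^{(r,\pi')}(x)$.

Call $\pi$ *normal* if each $T^\pi_{ab}(t\mathbf 1)$ is proportional to $t$. By (1), a unanimous $\pi$ is normal. If $(r,\pi')$ is normal for some $r$, then $\Phi_{ab}$ meets the limit condition of Lemma 1, with $y^*=r/2$.

*Step 1: statements that are not thin.* In case (i), the four arguments in (2), for $a\ne a'$ and $b\ne b'$, can be any array that for each agent is positive, has rank one, and has sum less than one.

Let $x,x'\in D$ with $x+x'<\mathbf 1$, and let $\tau\in(0,1]^n$. Use the second row $(\varepsilon x,\varepsilon x')$, with $\varepsilon$ small, together with each of the first rows $(x,x')$ and $(\tau x,\tau x')$. This gives

$$\frac{T^\pi_{ab}(\tau x)}{T^\pi_{ab}(x)}=\frac{T^\pi_{ab'}(\tau x')}{T^\pi_{ab'}(x')}.$$

Any two values of $x$ can be compared with the same small $x'$, and columns can be treated like rows. So this ratio does not depend on $x$, $a$ or $b$. It is therefore a multiplicative function of $\tau$.

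*Step 2: thin statements under (iii).* We show that every $T^\pi_{ab}$ is affine. Here $R\neq\emptyset$, since $m\ge3$. Fix $z$ and $\pi'$ such that some $(r,\pi')$ is normal. Let

$$Z=\Big\{\xi\in(\mathbb R^n)^C:\sum_c\xi_c=0\Big\},\qquad s_{ab}=p_aq_b.$$

For any $r$ and small $\eta,\epsilon\in Z$, consider the profile

$$\mathbf P(a,b,c,w')=\big[s_{ab}(r_c+\eta_c)+(-1)^{a+b}\epsilon_c\big]\pi'(w').$$

Summing over any one of $a,b,c$ removes $\epsilon$, so the variables are pairwise independent. Hence

$$\sum_{a,b}(-1)^{a+b}\log\Phi_{ab}\big(s_{ab}r+s_{ab}\eta+(-1)^{a+b}\epsilon\big)=0. \tag{3}$$

We eliminate three terms by differencing, as in the classical proof of the Darmois–Skitovich theorem. Given $y\in Y$, choose $p,q,r$ so that $s_{00}r=y$ and $s_{00}-s_{11}$ has no zero coordinate. For small $\xi\in Z$ and $ab\ne00$, shift $(\eta,\epsilon)$ by

$$\big(\delta,\,-(-1)^{a+b}s_{ab}\delta\big),\qquad\text{where }\delta=\frac{\xi}{s_{00}-(-1)^{a+b}s_{ab}}\in Z.$$

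This fixes the argument of $\Phi_{ab}$ and moves the argument of $\Phi_{00}$ by $\xi$. Apply the three corresponding difference operators to (3). We find that the third difference of $\log\Phi_{00}$ with step $\xi$ vanishes at $y+\zeta$, for all small $\zeta,\xi\in Z$. By symmetry, the same holds for every $\Phi_{ab}$.

A sequence with vanishing third differences is quadratic. Apply this on each grid $\frac1j\mathbb Z\cap[-1,1]$; the quadratics agree, since the grids share three points. So, for each $y$ and all sufficiently small $\xi\in Z$, there are $\beta,\gamma$ with

$$\Phi_{ab}(y+t\xi)=\Phi_{ab}(y)\,e^{\beta t+\gamma t^2}\qquad(t\in\mathbb Q\cap[-1,1]). \tag{4}$$

By rescaling, the same form holds for arbitrary $\xi\in Z$ and small rational $t$.

The germs at $0$ of the functions $e^{\beta t+\gamma t^2}$ on $\mathbb Q$ are linearly independent. Indeed, a linear relation would extend analytically to $\mathbb R$, where the functions have distinct growth rates. Apply Lemma 1, with $F_c(y_c)$ the germ of $t\mapsto h_c(y_c+t\xi_c)$. It shows that $\beta=\beta_{ab}(\xi)$ and $\gamma$ do not depend on $y$. Moving the base point to $y+s\xi$, for small rational $s$, replaces $\beta$ by $\beta+2\gamma s$. So $\gamma=0$.

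Also, $\beta_{ab}(s\xi)=s\beta_{ab}(\xi)$ for rational $s$. In (3), take $\epsilon=0$ and $\eta=t\xi$, and let all agents share the same rational $p$ and $q$. Then

$$\sum_{a,b}(-1)^{a+b}p_aq_b\,\beta_{ab}(\xi)=0.$$

The arrays $(p_aq_b)$ span $\mathbb R^4$, so every $\beta_{ab}(\xi)$ is zero.

By (4), $\Phi_{ab}$ is locally constant, and hence constant, on each convex set $\{y\in Y:\sum_c y_c=x\}$. Thus $T_{ab}^{(r,\pi')}$ does not depend on $r$, and every $(r,\pi')$ is normal. Starting from a unanimous $\pi$ and changing one variable at a time, we see that $T^\pi_{ab}=T_{ab}$ does not depend on $\pi$.

Give one component of $y$ the value $x$, and split $x'$ evenly among the others. This yields an identity $T_{ab}(x+x')=h(x)+\tilde h(x')$, which implies

$$T_{ab}(x)+T_{ab}(x')=2T_{ab}\big((x+x')/2\big)\qquad(x,x'\in D).$$

This is Jensen's equation, and its solutions that are bounded below are affine.

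*Step 3: homogeneity in cases (i)–(iii).* Say that a function $T$ is *$\chi$-homogeneous* if $T(\tau x)=\chi(\tau)T(x)$ for all $x$ and all $\tau\in(0,1]^n$. We claim that, for each $a,b$, one geometric mean $\chi_{ab}$ makes every $T^\pi_{ab}$ homogeneous. A positive multiplicative function on $(0,1]^n$ extends uniquely to $(0,\infty)^n$. So if $R$ is empty, the claim follows from Step 1 and (1).

Otherwise, fix an agent $i$. Let $\tau_t$ have $t$ in coordinate $i$ and $1$ elsewhere. The functions

$$t\mapsto T^\pi_{ab}(\tau_tx)/T^\pi_{ab}(x)\qquad(0<t\le1)$$

all belong to one linearly independent set:

- If $\sigma$ is not thin, they are multiplicative by Step 1. Distinct characters are linearly independent.
- If $\sigma$ is thin, $T^\pi_{ab}$ is measurable in each argument, by (ii) or Step 2. Take logarithms in (2), fix the other agents' probabilities, and use Lemma 2. The functions have the form $t^\beta e^{\gamma(t-1)+\delta(t^2-1)}$. These are independent, again by analytic continuation and growth at infinity.

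Suppose that some $(r,\pi')$ is normal. Apply Lemma 1 for each agent, with $F_c(y_c)$ the function $t\mapsto h_c(\tau_ty_c)$. It follows that $\Phi_{ab}(\tau y)/\Phi_{ab}(y)$ is a function $\chi(\tau)$ of $\tau$ alone. This function is multiplicative, and normality gives $\chi(t\mathbf 1)=t$.

So for every $r$, the function $T_{ab}^{(r,\pi')}$ is homogeneous with the same geometric mean, and $(r,\pi')$ is normal. Changing one variable at a time from a unanimous $\pi$ proves the claim.

*Step 4: removing the sums.* Each $\Phi_{ab}$ is now $\chi_{ab}$-homogeneous, so $0<h_{c'}(ty_{c'})\le t\,\Phi_{ab}(y)$. Scale all components of $y$ other than $c$ by $t$, and let $t\downarrow 0$. The limit shows that $h_c$ is $\chi_{ab}$-homogeneous, for every $\pi'$.

But $h_c$ is a sum of the same form as $T^\pi_{ab}$, with one variable fewer. Repeating this step shows that each $g=g_{abkw}$ is $\chi_{ab}$-homogeneous. Then

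$$g(x)\chi_{ab}(x')=g(xx')=g(x')\chi_{ab}(x),$$

and (1) gives $g=\chi_{ab}$.

If $\sigma$ is not thin, Step 1 shows that $\chi_{ab}$ does not depend on $a,b$. If it is thin, then $\chi_{ab}=T^\pi_{ab}$ for unanimous $\pi$. So $\chi_{ab}$ is measurable, say $\chi_{ab}(x)=x^{\alpha_{ab}}$. With $q_0=\frac12\mathbf 1$, equation (2) becomes

$$p^{\alpha_{00}-\alpha_{01}}=(\mathbf 1-p)^{\alpha_{10}-\alpha_{11}}\qquad(p\in D).$$

Both exponent vectors must vanish. Exchanging $u$ and $v$ shows that all four $\alpha_{ab}$ agree. This settles cases (i)–(iii).

*Step 5: case (iv).* Let $L_{\omega,i}$ be the additive maps of $g_\omega$. Fix $i$ and a real $\xi\ne0$, and put $\alpha(\omega)=L_{\omega,i}(\xi)/\xi$. Suppose that agent $i$ holds $P$, the others hold $Q$, and $\log(P/Q)$ takes values in $\xi\mathbb Q$. Then the consensus is

$$f'(P,Q)(\omega)\propto P(\omega)^{\alpha(\omega)}Q(\omega)^{1-\alpha(\omega)}.$$

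Pairs of product distributions with this rationality property are dense among all pairs of product distributions. It suffices to check this for distinct marginals $p,q$ of one variable. Choose $\theta$ close to $\log(p/q)$, with values in $\xi\mathbb Q$. The positive and negative parts of $\sum q(e^\theta-1)$ are nearly equal and bounded away from zero. Rescaling $q$ slightly on $\{\theta>0\}$ and normalizing therefore gives a distribution $q'$ with $\sum q'e^\theta=1$. The pair $(q'e^\theta,q')$ is close to $(p,q)$.

By continuity, $f'(P,Q)$ satisfies $\sigma$ for all product distributions $P,Q$. Case (ii), applied to the two-agent pool $f'$, shows that $\alpha(\omega)$ depends only on $\omega_K$. Since $i$ and $\xi$ were arbitrary, the same is true of $g_\omega$. □

## 4 The LogOP and the Classification of Consensus Structures

It remains to decide which structures a given LogOP preserves. Identify $\theta\in\mathbb R^\Omega$ with the distribution proportional to $e^\theta$, and let $E$ be the space of functions of the form $\sum_v\eta_v(\omega_v)$. Say that $\theta$ *splits* along a partition $(I,J)$ of the variables if it is a function of $\omega_I$ plus a function of $\omega_J$.

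The next two results do not need $m\ge3$. The first uses a known derivative test for factoring multilinear polynomials; compare Shpilka and Volkovich [2010].

**Lemma 3** *The statement $u\perp v$ holds throughout $\theta+E$ if and only if $\theta$ splits along a partition with $u\in I$ and $v\in J$.*

**Proof.** A splitting clearly suffices. For the converse, consider the polynomial

$$Q(\lambda)=\sum_\omega e^{\theta(\omega)}\prod_s\lambda_{s,\omega_s}.$$

It is homogeneous of degree one in each block of indeterminates $\lambda_{s,\cdot}$. Its factors are then homogeneous in each block, so each block occurs in exactly one irreducible factor. Write $Q=FF'$, where $F$ is the irreducible factor containing block $u$. Let $I$ be the set of blocks in $F$. Each coefficient of $Q$ is a coefficient of $F$ times a coefficient of $F'$, so $\theta$ splits along $I$ and its complement.

Let subscripts $a$ and $b$ denote derivatives in $\lambda_{u,a}$ and $\lambda_{v,b}$. Independence throughout $\theta+E$ says that $QQ_{ab}=Q_aQ_b$ for positive $\lambda$, and hence identically. If $v\in I$, then $FF_{ab}=F_aF_b$, so $F$ divides $F_a$ or $F_b$. This is impossible, since both are nonzero and of lower degree than $F$. □

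For ordinary nonnegative weights, the next proposition follows from the theorem of Matúš [2012]. We need it for every geometric mean, including those with negative weights and those that are not measurable. Call a subspace *rational* if it is spanned by rational vectors.

**Proposition 2** *Let $\chi$ be a geometric mean other than a projection. Let $N\subseteq\mathbb R^\Omega$ be the set of $\theta$ that represent members of $M=M(\mathcal I)$. The following are equivalent:*

*(a) the LogOP defined by $\chi$ preserves $M$;*

*(b) $M$ is a Markov model;*

*(c) $N$ is a rational subspace.*

**Proof.** Saturated statements are linear conditions on $\theta$ with integer coefficients, so (b) implies (c).

Let additive maps act on $\mathbb R^\Omega$ coordinatewise. They send constant vectors to constant vectors, so (a) says that $\sum_iL_i\theta_i\in N$ whenever all $\theta_i\in N$. For rational vectors $w_j$ and an additive map $L$,

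$$L\Big(\sum_j t_jw_j\Big)=\sum_j L(t_j)w_j.$$

So $L$ maps each rational subspace into itself, and (c) implies (a). If $L\neq0$, the image is dense in that subspace, because $L(\mathbb R)$ is dense in $\mathbb R$.

Now assume (a), and take the statements of $\mathcal I$ to be elementary. Since $\chi$ is not a projection, some $L=L_i$ is neither zero nor the identity. Put $L'=\mathrm{id}-L$. Giving all other agents a common belief shows that

$$LN+L'N\subseteq N. \tag{5}$$

The set $N$ is closed. By (5) and density, the sum of two rational subspaces contained in $N$ is again contained in $N$. So $N$ contains a largest rational subspace $W$, and $E\subseteq W$.

For a statement $\sigma=(u\perp v\mid K)$ in $\mathcal I$, consider the partitions $(I,J)$ of $V\setminus K$ with $u\in I$ and $v\in J$. Let $W_{\sigma,k,I}$ be the rational subspace of those $\theta$ whose restriction to $\omega_K=k$ splits along $(I,J)$. By Lemma 3,

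$$N^\circ:=\{\theta:\theta+E\subseteq N\}=\bigcap_{\sigma}\bigcap_k\bigcup_I W_{\sigma,k,I}.$$

This is a finite union of rational subspaces contained in $N$, so $N^\circ\subseteq W$. The reverse inclusion holds because $E\subseteq W$.

Let $\theta\in N$. By (5), $L\theta+L'E\subseteq N$, so density gives $L\theta\in N^\circ$. Likewise $L'\theta\in N^\circ$. Hence $\theta=L\theta+L'\theta\in W$. We conclude that $N=W=N^\circ$.

Finally, fix $\sigma$ and $k$. A real vector space is not a finite union of proper subspaces, so $N\subseteq W_{\sigma,k,I}$ for a single $I$. The set $N$ is invariant under relabeling the values of any variable, so the same $I$ works for every $k$. Thus all of $M$ satisfies the saturated statement $I\perp J\mid K$, which implies $\sigma$. These saturated statements, one for each $\sigma$, define $M$. This proves (b). □

We can now prove the main result.

**Proposition 3 (Classification)** *Let $\mathcal I$ be any nonempty list of statements, and let $U$ be the intersection of their conditioning sets. The pools that satisfy UNAM and WPDS and preserve $M(\mathcal I)$ are exactly*

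*(a) the LogOPs with context $U$, if $M(\mathcal I)$ is a Markov model;*

*(b) the dictatorships with context $U$, if it is not.*

*With PDS in place of WPDS, the same holds with empty context.*

**Proof.** Pass to elementary statements, which leaves $U$ unchanged. Suppose that $f$ preserves $M=M(\mathcal I)$.

If some statement is not thin, Proposition 1(i) applies to it. If all are thin, then $M$ contains every pairwise independent distribution, and Proposition 1(iii) applies. Either way, every $g_\omega$ is a geometric mean.

Proposition 1(iv) now applies to each statement. It shows that changing a coordinate of $\omega$ outside $U$ does not change $g_\omega$. So $f$ is a LogOP with context $U$. Under PDS, its geometric means all coincide.

Delete $U$ from every conditioning set to obtain a model $M'$ on $V\setminus U$. Then $P\in M$ if and only if $P(\cdot\mid y)\in M'$ for every $y\in\Omega_U$. For a LogOP with context $U$, the consensus given $y$ is the $\chi_y$-LogOP of the distributions $P_i(\cdot\mid y)$. Such a pool therefore preserves $M$ exactly when every $\chi_y$-LogOP preserves $M'$. Projections always do.

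If $M$ is Markov, its set $N$ is a rational subspace. The corresponding set for $M'$ is the restriction of $N$ to a slice $\omega_U=y$, so it is also a rational subspace. By Proposition 2, every $\chi_y$-LogOP preserves $M'$.

Conversely, suppose that some $\chi_y$ other than a projection preserves $M'$. By Proposition 2, $M'$ is defined by saturated statements. Adding $U$ to their conditioning sets shows that $M$ is Markov. □

From here on, let $e_s$ be the indicator of the event $A_s=0$.

**Corollary 1** *Let $G$ be a DAG that is not complete, and consider pools that satisfy UNAM and PDS. If $G$ has no immorality, those that preserve $M(G)$ are the LogOPs. If it has one, they are the dictatorships. WPDS suffices in place of PDS when no node is adjacent to all the others.*

**Proof.** For the first two claims, we need only show that an immorality $u\to c\leftarrow v$ rules out $M(G)=M(H)$. Make all variables other than $A_c$ independent and uniform. Let $A_c=0$ with conditional probability $2^{e_ue_v}/4$, and spread the remaining probability evenly. This distribution lies in $M(G)$ and violates $u\perp v\mid V\setminus\{u,v\}$.

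So $H$ would contain the edge $uv$, and $M(G)$ would contain $P\propto2^{e_ue_v}$. That distribution violates $u\perp v\mid K$ for every $K$. But nonadjacent nodes of $G$ are independent given the parents of the later one, a contradiction.

For the last claim, a node with a non-neighbor lies on one side of some defining statement of $M(G)$. So $U$ is empty. □

The next corollary contains Proposition 1 of Pennock and Wellman, and it permits zero probabilities.

**Corollary 2** *Let $f$ be defined on all profiles, positive or not. Let it satisfy UNAM and WPDS, with functions $g_\omega:[0,1]^n\to[0,\infty)$. If $f$ preserves the independence of one fixed pair $A_u,A_v$, then $f$ is a dictatorship.*

**Proof.** Group the states into cells according to the values of $A_u$ and $A_v$. Each cell has at least two states, and independence constrains only the cell totals. Fix $\omega$ in cell $(a,b)$, and choose $a'\ne a$ and $b'\ne b$. When the agents accept the independence, the sums of the $g$-values over cells satisfy

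$$T_{ab}T_{a'b'}=T_{ab'}T_{a'b}. \tag{6}$$

By UNAM, each $g_{\omega'}(t\mathbf 1)$ is zero for $t=0$ and positive for $t>0$. Given $x\in D$, choose positive independent cell totals, with total $x$ in cell $(a,b)$. Place all of that cell's mass on $\omega$. In each of the cells $(a,b')$ and $(a',b)$, let the agents give one state the same small positive probability. Then (6) forces $g_\omega(x)>0$.

So $f$ restricts to a pool on positive distributions. The statement $u\perp v$ defines the model of a DAG in which $u,v$ come first and are the only nonadjacent pair. This DAG has an immorality, so the model is not Markov. Since $U=\emptyset$, Proposition 3 and its proof give an agent $i$ with $g_\omega(x)=x_i$ on $D$, for all $\omega$.

For $x\in[0,1)^n$, place $x$ on $\omega$ and positive probabilities on all other states, keeping the independence. Then (6) gives $g_\omega(x)=x_i$.

Next let $x\in[0,1]^n$ with $x_i<1$. Give $a$ and $b$ the marginal probabilities $\sqrt x$, and share the rest evenly among the other values. Concentrate cell $(a,b)$ on $\omega$, and spread every other cell evenly. All other states receive vectors in $[0,1)^n$, and $T_{a'b'}>0$. So (6) again gives $g_\omega(x)=x_i$.

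Finally, if $P_i(\omega)=1$, then every other state has weight zero, and the consensus is $P_i$. □

## 5 The Smallest Consensus Network

Now let agent $i$ hold any belief in $M(G_i)$, where the DAGs may differ. Call a statement *guaranteed* if it holds in the consensus for all such profiles. Pennock and Wellman represent the LogOP consensus on the union of the moral graphs. We show that this construction misses no guaranteed independence, and that other pools guarantee none.

**Proposition 4** *Let $f$ be measurable and satisfy UNAM, PDS and ND. If $f$ is not a LogOP, then no statement is guaranteed. If $f$ is a LogOP with weights $\alpha_i$, let $H$ be the union of the moral graphs of those $G_i$ with $\alpha_i\ne0$. Then $I\perp J\mid K$ is guaranteed if and only if $K$ separates $I$ from $J$ in $H$.*

**Proof.** Every $M(G_i)$ contains the product distributions, so the first claim follows from Proposition 1(ii). A LogOP consensus factors over the cliques of $H$, so every separation is guaranteed.

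For the converse, suppose that a path in $H$ joins $u\in I$ to $v\in J$ and avoids $K$. Call agent $i$ *active* if $\alpha_i\neq0$. By ND, at least two agents are active.

Call two nodes outside $K$ *linked* if, in some active agent's DAG, they are joined by an arc or have a common child in $K$. A moral edge due to a child outside $K$ can be replaced by two arcs. So there is a simple path of links from $u$ to $v$. Assign to each of its links one witness: an active agent, together with an arc or a child in $K$.

Call an interior node a *collider* if both its links are witnessed by arcs into it from the same agent. No two colliders are consecutive. Delete each collider from the path, and treat it as the common child witnessing a new link between its two neighbors. Let $K^+$ consist of $K$ and the colliders. On the shortened path, each agent has at most one witnessing arc into any node.

Choose the agents' conditional probability tables as follows.

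- For a witnessing arc $s\to t$ of agent $i$, make that agent's table at $t$ proportional to $2^{e_se_t}$.
- For a witnessing child $c\in K^+$ of agent $i$, give $A_c=0$ the conditional probability $\varepsilon\prod2^{e_se_t}$. The product runs over the links $st$ assigned to $(i,c)$, and $\varepsilon$ is small. Spread the remaining probability evenly.
- For each collider $c$ of agent $i$, choose another active agent $j$. Make $j$'s table at $c$ proportional to $\rho^{e_c/\alpha_j}$, where $\rho>0$.
- Make all remaining tables uniform.

No table is specified twice. The third item multiplies the consensus weight by $\rho^{e_c}$, up to a constant. As $\rho\to\infty$, the consensus given $A_K=0$ therefore tends to the consensus given $A_{K^+}=0$, which does not depend on $\rho$.

Under this limit, the law of the indicators along the shortened path is a product of positive single-node factors and one factor $2^{\alpha_ie_se_t}$ for each link. So the joint table of $(e_u,e_v)$ is a product of positive diagonal matrices and matrices

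$$\begin{pmatrix}1&1\\1&2^{\alpha_i}\end{pmatrix},\qquad\alpha_i\ne0.$$

This table is nonsingular. Hence $u\perp v\mid K$ fails for large $\rho$, and so does $I\perp J\mid K$. □

In particular, an undirected graph represents every consensus of such a LogOP exactly when it contains $H$. Every other pool covered by Proposition 4 requires the complete graph, even when all the agents' graphs have no arcs.

## 6 Conclusions

For positive beliefs over three or more variables, a unanimous pool satisfying PDS can preserve an independence structure without a dictator exactly when that structure is a Markov network. If the structure asserts any independence at all, the pool must be logarithmic. Letting the formula vary by state adds only one freedom: the geometric mean, or the dictator, may depend on the variables on which every statement conditions.

For agents with Bayesian networks and a measurable, nondictatorial pool of this kind, every edge added by moralizing an active agent's graph is necessary. A modeler who wants a sparser consensus must give up one of these properties, as the pool of Example 3 does.
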